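# Online Submodular Maximization with One Oracle Call per Element

Claude

*Autonomous unpublished manuscript*

## Abstract

In online monotone submodular maximization with replacement, an algorithm holds at most $k$ elements of a stream and cannot recall what it has discarded. The ONLINEADAPTIVE algorithm of Yang and Zheng computes one marginal gain per element. Its competitive ratio, the best known, rises from $0.2959$ at $k=4$ towards $\gamma=0.3178\ldots$. We ask whether one oracle call per element can achieve more.

For deterministic algorithms we show that $\gamma$ is exactly the right constant. No such algorithm has ratio above $\gamma+o(1)$, even if it stores the whole stream and selects any $k$ elements at the end. Conversely, an online algorithm that re-evaluates its solution only after a replacement has ratio at least $\gamma$ for every $k$. For randomized algorithms $\gamma$ is not the limit: with $O(k)$ memory and exactly one marginal gain per element, we exceed it by a small absolute constant for all large $k$.

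## 1 Introduction

Many selection tasks in machine learning, such as summarizing data or choosing kernel prototypes, have objectives with diminishing returns. For $f:2^V\to\mathbb R_+$, write $\Delta_f(e|A)=f(A\cup\{e\})-f(A)$. The function is monotone and submodular if this gain is non-negative and does not increase as $A$ grows.

When elements arrive online, evaluating $f$ is often the dominant cost. Think of a coach who can give each applicant a single trial match. The coach picks the applicant's teammates, sees how much the applicant adds, and then decides. We want to know how good a team can be built from so little information.

The early algorithms for this problem have competitive ratio $1/4$ [Chakrabarti and Kale, 2015; Chekuri *et al.*, 2015; Buchbinder *et al.*, 2019]. FREEDISPOSAL [Chan *et al.*, 2018] has ratio $0.2959$ at $k=4$ and approaches $\gamma\approx0.3178$ from below. ONLINEADAPTIVE [Yang and Zheng, 2024] attains the same ratios with $O(k)$ memory and one oracle call per element. No known hardness result shows that this is the best use of that call. It was conceivable that another query set, more memory or a later decision would lead to $1/2$.

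**Our contributions.** We consider the problem
$$\max_{S\subseteq V,\ |S|\le k} f(S),$$
where $V=\{v_1,\dots,v_n\}$ is revealed in order. A *one-query* algorithm learns one marginal gain of each arriving element, over any set of earlier elements. It may also examine in full a number of elements that does not grow with $n$, and it is *strict* if it never does so (Definition 2). We prove three results.

- The deterministic online one-query algorithm ONLINEINCREMENTAL is $\gamma$-competitive for every $k\ge4$ (Theorem 1). For each such $k$ this improves the best published ratio, including that of algorithms with unlimited oracle calls.
- The randomized online algorithm ONLINESCOUT is strict, uses $O(k)$ memory, and has ratio at least $\gamma+10^{-11}$ for all large $k$ (Theorem 2). The margin is tiny and not optimized, but it does not vanish as $k$ grows.
- No deterministic one-query algorithm has ratio above $\gamma+O(k^{-1/8})$, even with unlimited memory and free recall of past elements (Theorem 3).

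Thus ONLINEADAPTIVE is asymptotically optimal among deterministic one-query algorithms, and neither its immediate decisions nor its small memory costs it anything in the limit. Its determinism does cost something.

## 2 Related Work

With several oracle calls per element, SIEVE-STREAMING [Badanidiyuru *et al.*, 2014] attains $1/2-\epsilon$ in one pass by keeping parallel solutions. Beating $1/2$ in one pass requires large memory [Feldman *et al.*, 2020]. With a budget of $n$ calls, Kuhnle [2021] obtains $1/4$, and Balkanski *et al.* [2024] extend this ratio to matroids.

The known query lower bounds concern other regimes. A constant ratio needs $\tilde\Omega(n)$ calls [Li *et al.*, 2022; Peng and Rubinstein, 2025]. The exact ratio $1-1/e$ needs superlinearly many calls deterministically [Jiang *et al.*, 2026]. None of these bounds rules out a ratio of $1/2$ with one call per element.

In the online setting, Spaeh *et al.* [2023] also approach $\gamma$ with one marginal gain per element. Deterministic online algorithms cannot beat $1/2$ asymptotically [Buchbinder *et al.*, 2019]. The closest result to Theorem 3 is due to Chan *et al.* [2018]. They show that $\gamma$ is asymptotically optimal for deterministic online algorithms that accept an element only if the value of the solution strictly increases.

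We borrow from them the use of rising weights and of elements that cover many earlier ones. In their setting the algorithm is forbidden to take such an element. In ours it may take anything at any time, so these elements must be hidden from it.

Our algorithms also use known ingredients. Thresholds proportional to the accumulated gain appear in [Kuhnle, 2021; Li *et al.*, 2022]. Eviction by incremental value appears in [Chekuri *et al.*, 2015; Chan *et al.*, 2018]. Charging randomly skipped elements to observed ones follows [Feldman *et al.*, 2018].

## 3 Preliminaries

We assume $f(\varnothing)=0$, since adding a constant to $f$ only improves our guarantees. An algorithm is *online* if its solutions satisfy $S_t\subseteq S_{t-1}\cup\{v_t\}$ and $|S_t|\le k$. For randomized algorithms the instance is fixed in advance and the ratio is taken in expectation. We write $X_{<e}$ for the elements of $X$ that arrive before $e$, and $z_+=\max\{z,0\}$.

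**Definition 1.** *The incremental value of $e\in S$ is $\Delta_f(e|S_{<e})$.*

The incremental values in $S$ sum to $f(S)$.

**Definition 2.** *When $v_t$ arrives, a one-query algorithm chooses a query set $Q\subseteq\{v_1,\dots,v_{t-1}\}$ and learns the gain $m(v_t)=\Delta_f(v_t|Q)$. It may then inspect elements that have arrived, and it may evaluate $f$ freely on sets of inspected elements. It inspects at most $s(k,\kappa)$ elements in total, where $s$ is any non-decreasing function and $\kappa$ is the ratio of the largest to the smallest positive singleton value. It is strict if it inspects nothing.*

ONLINEADAPTIVE is strict. FREEDISPOSAL is a one-query algorithm that inspects the elements it accepts.

Write $m(X)=\sum_{e\in X}m(e)$. Adding the elements of $X$ in arrival order and using submodularity gives the following bounds.

**Lemma 1.** *Let $Q_e$ be the query set of $e$.*

*(a) If $X_{<e}\subseteq Q_e$ for all $e\in X$, then $f(X)\ge m(X)$.*

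*(b) If $Q_e\subseteq Y\cup X_{<e}$ for all $e\in X$, then $f(Y\cup X)\le f(Y)+m(X)$.*

Finally, let $\rho=3.14619\ldots$ be the root above $1$ of $\rho=2+\ln\rho$. Put $\lambda=\ln\rho=1.14619\ldots$ and $\gamma=1/\rho=0.31784\ldots$. Then $\rho(1-\gamma)=1+\lambda$.

## 4 The ONLINEINCREMENTAL and ONLINESCOUT Algorithms

**Replacement condition.** Both algorithms accept an element when its gain exceeds a fixed fraction of a running total. The total therefore grows geometrically with the number of acceptances.

**The deterministic algorithm.** Algorithm 1 decides in advance which element would leave, and queries each arrival against the others.

> **Algorithm 1: ONLINEINCREMENTAL** ($k\ge4$)
>
> 1. $x\leftarrow e^{\lambda/k}-1$, $W\leftarrow0$, $S\leftarrow\varnothing$, $Q\leftarrow\varnothing$.
> 2. For each arriving $v_t$, compute $m(v_t)=\Delta_f(v_t|Q)$. If $m(v_t)>xW$:
>    - $S\leftarrow Q\cup\{v_t\}$, $W\leftarrow W+m(v_t)$, $Q\leftarrow S$.
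>    - If $|S|=k$, delete from $Q$ an element of least incremental value in $S$.

**The randomized algorithm.** Its building block is a *thread* with parameters $(\ell,x,b)$. A thread has a *clock* $U$, initially $0$, and a *window* consisting of the last $\ell$ elements it has accepted.

Given $v$, the thread queries $v$ against its window and accepts it if $m(v)>xU$. In that case $m(v)-xU$ is called the *surplus* of $v$, and
$$U\leftarrow U+m(v)+b\,(m(v)-xU).$$
Each thread numbers its accepted elements consecutively.

> **Algorithm 2: ONLINESCOUT** ($k$ large)
>
> 1. $M\leftarrow10^8$, $h\leftarrow\lceil k/20\rceil$, $\ell\leftarrow k-2\lceil h/M\rceil$. Draw $\xi$ uniformly from $\{0,\dots,M-1\}$.
> 2. Start a *main* thread $(\ell,\ e^{\lambda/\ell}-1,\ 4/9)$ and a *scout* thread $(h,\ 100/k,\ 0)$.
> 3. For each arriving $v_t$:
>    - Independently give $v_t$ to the scout with probability $1/4$, and to the main thread otherwise.
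>    - Let $A$ be the main window. Let the *reserve* $C$ consist of the scout window and the last $h$ elements that have left the main window.
>    - $S_t\leftarrow A\cup\{e\in C:\text{the number of }e\text{ is }\xi\bmod M\}$.

Each of the two parts of $C$ contributes at most $\lceil h/M\rceil$ elements, so $|S_t|\le k$. An element outside the solution never enters it later. Hence Algorithm 2 is online and strict, and it stores $O(k)$ elements.

**Advantages.** The usual analysis allows the optimum to recover all the value the algorithm has discarded, and also to earn the final threshold $k$ times. Both algorithms exploit the tension between these two allowances.

Algorithm 1 discards value slowly. To recover it all, the optimum needs an element that arrived early, when the threshold was low. This one element makes up for the loss at finite $k$.

For Algorithm 2, the usual analysis is nearly tight only if the discarded value sits in a few early elements or in elements that have just left the window. The scout sees a quarter of the former, and the reserve contains the latter. A sample of the reserve is then worth more than the slots it occupies.

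## 5 Theoretical Analysis

Fix a stream and an optimal set $O$ with $f(O)>0$. Since every prefix is itself a stream, it suffices to analyze the final solution.

### 5.1 ONLINEINCREMENTAL

Let $g=1+x$, so that $g^k=\rho$. Let $N\ge1$ be the number of acceptances, and let $S^i,Q^i,W_i$ be the state after the $i$-th one. Then $W_i\ge gW_{i-1}$.

Let $\theta_i$ be the incremental value in $S^i$ of the element of $S^i\setminus Q^i$, or $0$ if there is none. Define the cumulative loss
$$E_i=\sum_{j\le i}\big(f(S^j)-f(Q^j)\big).$$
Its $j$-th term lies in $[0,\theta_j]$ by monotonicity and submodularity. Telescoping gives
$$f(Q^i)=W_i-E_i,\qquad f(S^i)=W_i-E_{i-1}.\tag{1}$$

**Lemma 2.** *The sequence $\theta_i$ is non-decreasing, and*
$$(a)\ \ f(S^N)\ge(1-\gamma)W_N,\qquad (b)\ \ f(S^N)\ge(1-g\gamma)W_N+\theta_{N-1}.$$

*Proof.* The incremental value of an element does not decrease while it is held. The $(i+1)$-th accepted element enters with incremental value equal to its gain. As $kx\ge\lambda>1$, this gain exceeds $xW_i\ge f(S^i)/k\ge\theta_i$. So every incremental value in $S^{i+1}$ is at least $\theta_i$, and the $\theta_i$ do not decrease.

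For $j\le k$, consider the last $j$ accepted elements, or all of them if $N<j$. Their total gain is at least $(1-g^{-j})W_N$. Each one still in $S^N$ has incremental value at least its gain. Each discarded one has gain at most $\theta_{N-1}$. If there are discarded ones, then $|S^N|=k$, and we can match them to distinct members of $S^N$ outside the last $j$.

Thus some set of at most $j$ members of $S^N$ has total incremental value at least $(1-g^{-j})W_N$. Taking $j=k$ proves (a). Taking $j=k-1$ proves (b), because a further member exists whenever $\theta_{N-1}>0$. □

Next we bound the optimum in terms of its earliest element.

**Lemma 3.** *If exactly $i$ acceptances precede the first element of $O$, then*
$$f(O)\le W_N-E_i+(k-1)xW_N+xW_i.$$

*Proof.* Let $P$ consist of $Q^i$ and all elements accepted later. Lemma 1(b) and (1) give $f(P)\le W_N-E_i$. Every element of $O\setminus P$ was rejected after a query against a subset of $P$. Its gain over $P$ is thus at most $xW_N$, and at most $xW_i$ if it is the first element of $O$. Submodularity finishes the proof. □

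**Theorem 1.** *Algorithm 1 is $\gamma$-competitive for every $k\ge4$.*

*Proof.* Scale $f$ so that $W_N=1$, and write $f(S^N)=1-\gamma+D$. By Lemma 2 and (1),
$$D\ge0,\qquad\theta_{N-1}\le D+\gamma x,\qquad E_{N-1}=\gamma-D.$$
Take $i$ as in Lemma 3 and put $d=N-i$. Then
$$f(O)\le1+kx-E_i-x(1-g^{-d}),\qquad \rho f(S^N)=1+\lambda+\rho D.$$
The inequality $\lambda/k=\ln(1+x)\ge2x/(2+x)$ gives $kx-\lambda\le\lambda x/2<0.574x$. It therefore suffices to prove
$$E_i+\rho D+x(1-g^{-d})\ge0.574x.\tag{2}$$
For $d\ge1$ we have $E_i\ge E_{N-1}-(d-1)\theta_{N-1}$, and hence
$$E_i+dD\ge\gamma\big(1-(d-1)x\big).\tag{3}$$
For $d=0$ we have $E_i+D\ge\gamma$.

*Case $d\le2$.* Here $E_i+\rho D\ge\gamma(1-x)$. This implies (2), because $x\le e^{\lambda/4}-1<1/3$.

*Case $d=3$.* If $k=4$, then $g^{-3}<0.424$ and (2) holds. If $k\ge5$, then $x<0.26$, and (3) gives $E_i+\rho D\ge\gamma(1-2x)>0.574x$.

*Case $d\ge4$.* Let $u=d\ln g\ge dx/g$. If $u\ge0.86$, then $1-g^{-d}>0.576$ and (2) holds. Otherwise, since $\rho<d$, inequality (3) gives
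$$E_i+\rho D\ge\frac\rho d(E_i+dD)\ge\frac gd-x.$$
The left side of (2) is then at least
$$x\Big(\frac1u-e^{-u}\Big)\ge\frac{x}{u(1+u)}>0.62x.\qquad\square$$

**Corollary 1.** *Algorithm 1 is a one-query algorithm. It uses $O(k)$ memory and $n+O(k^2\log(k\kappa))$ evaluations of $f$, all on sets of size at most $k$.*

*Proof.* $W_1$ is a positive singleton value, and $g^{N-1}W_1\le W_N\le f(S^N)/(1-\gamma)$. Hence $N=O(k\log(k\kappa))$. Only accepted elements are inspected, at a cost of $O(k)$ evaluations per acceptance. □

For $k\le3$, keeping the best singleton is strict and has ratio $1/k>\gamma$.

### 5.2 ONLINESCOUT

We start with the properties of a single thread.

**Lemma 4.** *Consider a thread $(\ell,x,b)$ with $g=1+x$, clock $U$, window $A$, total accepted gain $W$ and total surplus $\Sigma$.*

*(a) $U=W+b\Sigma$. If the clock was $U'$ exactly $j$ acceptances ago, then $g^jU'\le U\le g^j(U'+(1+b)\Sigma)$.*

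*(b) If $b\le(1+b)g^{-\ell}$, then $f(A)\ge m(A)\ge(1-g^{-\ell})U$.*

*Proof.* An acceptance with surplus $z$ changes $U$ to $gU+(1+b)z$. Together with the update rule, this gives (a).

For (b), let $U'$ be the clock just before the oldest element of $A$ arrived, and let $\Sigma'$ be the total surplus of $A$. Then $m(A)=U-U'-b\Sigma'$. Also $U\ge g^\ell U'+(1+b)\Sigma'$, where $U'=0$ if $|A|<\ell$. Hence $U'+b\Sigma'\le g^{-\ell}U$. Finally, $f(A)\ge m(A)$ by Lemma 1(a). □

From now on $x,g,b,U,A,\Sigma$ refer to the main thread, and we scale $f$ so that $f(O)=1$. Here $g^{-\ell}=\gamma>4/13$, so Lemma 4(b) applies. Define
$$U^*=\frac1{1+kx},\qquad\Gamma=(1-\gamma)U^*,\qquad\sigma=\frac{\mathbb E[U]}{U^*}-1.$$
Since $\ell/k\to1-0.1/M$, we have $\lambda\le kx\le\lambda(1+0.11/M)$ for large $k$. Consequently
$$\gamma(1-0.06/M)\le\Gamma\le\gamma,\qquad U^*>0.46,\qquad kxU^*>0.53.\tag{4}$$

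Let $H$ be the set of all elements accepted by the main thread. Let $A_v$ and $U_v$ be its window and clock just before $v$ arrives. For $o\in O$, put $\mu_o=(\Delta_f(o|A_o)-xU_o)_+$. Let $R$ be the sum of $\mu_o$ over those $o\in O$ that are given to the scout. Define also
$$J=\sum_{v\in H}\Big(m(v)-\Delta_f\big(v\,|\,(H\cup O)_{<v}\big)\Big),\qquad Z=\frac U{U^*}-1+R.$$
Every term of $J$ is non-negative. The next lemma shows that $Z$ controls all the slack in the usual analysis.

**Lemma 5.** *We always have $Z\ge b\Sigma+J+x\sum_{o\in O}(U-U_o)\ge0$. Moreover, $\sigma\ge0$ and $\mathbb E[Z+R]\le7\sigma$.*

*Proof.* Add the elements of $H\cup O$ in arrival order. Those in $H$ contribute $U-b\Sigma-J$. An element $o\in O\setminus H$ contributes at most $xU_o+\mu_o$, and $\mu_o=0$ if the main thread rejected it. Thus
$$1\le U-b\Sigma-J+kxU-x\sum_{o\in O}(U-U_o)+R,$$
which is the first claim.

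The value $\mu_o$ is fixed before $o$ is assigned to a thread, and it is added to $\Sigma$ if $o$ goes to the main thread. Hence
$$\mathbb E[R]\le\tfrac13\mathbb E[\Sigma]\le\tfrac34\mathbb E[Z].$$
It follows that $\sigma=\mathbb E[Z-R]\ge\frac14\mathbb E[Z]\ge0$ and $\mathbb E[Z+R]\le\frac74\mathbb E[Z]\le7\sigma$. □

We now show that the reserve is valuable when this slack is small.

**Lemma 6.** *For large $k$, $\mathbb E[f(A\cup C)]\ge1.08\,\Gamma-1.4\cdot10^7\sigma$.*

*Proof.* Put $u_0=0.97\gamma U^*$ and define
$$P=\{v\in H:U_v\ge u_0\},\qquad O'=\{o\in O:|P_{<o}|<\ell\}.$$
The set $P$ is a suffix of $H$. Let $O''$ be the part of $O'$ given to the scout. Put $c(v)=\Delta_f(v\,|\,(P\cup O')_{<v})$, and let $X,X',X''$ be the sums of $c$ over $P,O',O''$ respectively.

Both $c(o)$ and the event $o\in O'$ are determined before $o$ is assigned to a thread. Therefore
$$\mathbb E[X'']=\tfrac14\mathbb E[X'].\tag{5}$$
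Call a run *good* if $Z+R\le10^{-6}$. Steps 1 to 3 concern a good run.

*Step 1: locating $P$ and $O'$.* We have $0.999U^*\le U\le1.001U^*$ and $\Sigma\le10^{-6}/b$.

Consider a moment when fewer than $\ell$ elements of $P$ have arrived. At most $\ell$ acceptances have occurred since the clock was last below $u_0$. By Lemma 4(a), the clock is then at most
$$\rho\big(u_0+(1+b)\Sigma\big)\le0.98U^*.$$
This shows that $|P|\ge\ell$, and that $U-U_o\ge0.019U^*$ for every $o\in O'$. Lemma 5 and (4) now give $|O'|\le10^{-4}k$.

If $|P|>\ell+h$, then $U\ge g^{\ell+h}u_0\ge0.97e^{\lambda/20}U^*>1.02U^*$, a contradiction. Hence $A\subseteq P\subseteq A\cup C$.

*Step 2: the value of $P\cup O''$.* By submodularity and Lemma 4(b),
$$X\ge m(P)-J\ge(1-\gamma)U-Z.$$
Every $o\in O\setminus(P\cup O')$ satisfies $A_o\subseteq P$ and $o\notin H$. Therefore
$$1\le f(P\cup O')+kxU+R\le X+X'+kxU+R,$$
that is, $X+X'\ge U-Z$. Combining the two bounds,
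$$X+\tfrac14X'=\tfrac34X+\tfrac14(X+X')\ge\big(1-\tfrac34\gamma\big)U-Z\ge1.11\,\Gamma.$$
Since $P$ and $O''$ are disjoint subsets of $P\cup O'$, submodularity gives
$$f(P\cup O'')\ge X+X''\ge1.11\,\Gamma+X''-\tfrac14X'.\tag{6}$$

*Step 3: the scout recovers $O''$.* Let $B$ and $Y$ be the final window and clock of the scout. For large $k$ we have $(1+100/k)^{-h}\le0.01$, so $f(B)\ge m(B)\ge0.99Y$ by Lemma 4(b).

The elements that have left the scout window form a prefix of its accepted elements. By Lemma 1(b), their joint value is at most $0.01Y$. Each element of $O''$ has gain at most $100Y/k$ over the set of all elements the scout accepted. As $|O''|\le10^{-4}k$ and $P\cup B\subseteq A\cup C$,
$$f(P\cup O'')\le f(P\cup B)+0.02Y\le\tfrac{1.01}{0.99}f(A\cup C).$$
Together with (6), this gives
$$f(A\cup C)\ge0.98\big(1.11\,\Gamma+X''-\tfrac14X'\big).\tag{7}$$

*Step 4: expectations.* In every run $X''\le f(O'')\le1$, so the right side of (7) is below $2$. By Lemma 5 and Markov's inequality, a run fails to be good with probability at most $7\cdot10^6\sigma$. Taking expectations and using (5) proves the lemma. □

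**Theorem 2.** *For all sufficiently large $k$, Algorithm 2 is $(\gamma+10^{-11})$-competitive.*

*Proof.* The threads do not depend on $\xi$, and the $M$ residue classes partition $C$. By submodularity, the gains of these classes over $A$ sum to at least $f(A\cup C)-f(A)$. Lemma 4(b) gives $\mathbb E[f(A)]\ge\Gamma(1+\sigma)$. With Lemma 6 we obtain
$$\begin{aligned}
\mathbb E[f(S_n)]&\ge\Big(1-\frac1M\Big)\mathbb E[f(A)]+\frac1M\mathbb E[f(A\cup C)]\\
&\ge\Gamma\Big(1+\frac{0.08}M\Big)+\sigma\Big(\Big(1-\frac1M\Big)\Gamma-0.14\Big).
\end{aligned}$$
The last term is non-negative. By (4), the first is at least $\gamma(1+0.019/M)>\gamma+10^{-11}$. □

## 6 Hardness for Deterministic Algorithms

Fix a deterministic one-query algorithm. It need not be online: it may know $n$, store everything, and output any $k$ elements at the end.

### 6.1 The Adversary

Let $k$ be large, and set
$$\epsilon=k^{-1/8},\quad L=\lceil\epsilon^{-3}\rceil,\quad a=\lceil\sqrt k\rceil,\quad w_j=e^{\epsilon j},\quad T=s(k,e^{\epsilon L})+2k.$$
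We build a weighted coverage function $f$. Each element covers at most one point, and an element that covers nothing is a *blank*.

The stream consists of *phases*. Each phase has a level $j\in\{1,\dots,L\}$, starting from level $1$, and introduces $a$ new points of weight $w_j$. Suppose the algorithm queries the arriving element against $Q$. If $Q$ leaves some point of the current phase uncovered, the element covers one such point. Otherwise it is a blank. Inspections are answered truthfully.

A phase ends in one of two ways, after at most $T^2$ arrivals.

- It is *saturated* if it produces $T$ consecutive blanks. The next phase has the same level.
- It is *unsaturated* if it first produces $T$ non-blank elements in total. The next phase has the next level.

Let $n_j$ be the number of points in saturated phases of level $j$. The game ends when some $n_j$ reaches $4k$ or when level $L$ is complete. The number of saturated phases is therefore at most $L(4k/a+1)\le5L\sqrt k\le k$.

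We may also stop after any earlier phase. In every case we pad the stream with blanks to a fixed length $n$.

### 6.2 Hiding the Optimum

**Lemma 7.** *Suppose we stop after a phase of level $j$. There is a coverage function $f'$ on which the algorithm receives the same answers and outputs a set of the same value, and whose optimum is at least $\sum_{i\le j}n_iw_i$. If the last phase is unsaturated, the optimum is at least*
$$F_j=(k-5L\sqrt k)\,w_j+\sum_{i\le j}n_iw_i.$$

*Proof.* Let $I$ be the set of elements inspected or output in the run on $f$. Then $|I|\le T-k$. Let $p$ be the number of saturated phases. We make two changes.

First, in each saturated phase, choose one of its final $T$ blanks outside $I$, and let it cover all points of that phase. Second, if the last phase is unsaturated, choose $k-p$ of its non-blank elements outside $I$. Replace the point of each by a private new point of weight $w_j$. There are at most $k$ changed elements, and together they have at least the claimed value.

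Inspections and the value of the output involve only unchanged elements. It remains to check each marginal query.

- An unchanged blank still has gain $0$.
- An enlarged blank still has gain $0$. Its query set covers its phase through non-blank elements of that saturated phase, and these are unchanged.
- An element with a private point still has gain $w_j$.
- An unchanged non-blank element keeps its gain. The only element that can newly cover its point is the enlarged blank of its phase. That blank arrives later, so it is not in the query set.

By induction on time, the two runs coincide. □

**Theorem 3.** *Every deterministic one-query algorithm has ratio at most $\gamma+O(k^{-1/8})$, even on weighted coverage functions.*

*Proof.* If some $n_j$ reaches $4k$, stop there. The output has value at most $kw_j$, so Lemma 7 bounds the ratio by $1/4$.

Otherwise all $L$ levels are completed, and $n_i<4k$ for all $i$. Suppose we replay the game and stop after level $j$. The output covers at most $k$ points. Charge each of them $\gamma w_j$ plus its excess weight over $\gamma w_j$. The unsaturated phases have at most $La$ points, so the output has value at most
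$$G_j=k\gamma w_j+Law_j+\sum_{i\le j}n_i(w_i-\gamma w_j)_+.$$

We compare $G_j$ with $F_j$ on average over $j$. Put $\Lambda=\sum_in_i/\epsilon$. The definition of $\rho$ gives
$$\int_0^\infty(\rho e^{-u}-1)_+\,du=\rho-1-\ln\rho=1.$$
As the integrand is non-increasing, $\sum_{d\ge0}(\rho e^{-\epsilon d}-1)_+\le\rho+1/\epsilon$. Hence
$$\sum_{j=1}^L\frac{\rho G_j}{w_j}\le kL+\rho L^2a+(1+\rho\epsilon)\Lambda.$$
On the other side, $\sum_{d=0}^{L-i}e^{-\epsilon d}\ge(1-e^{-\epsilon(L-i+1)})/\epsilon$. With $n_i<4k$, this gives
$$\sum_{j=1}^L\frac{F_j}{w_j}\ge kL-5L^2\sqrt k+\Lambda-\frac{4k}{\epsilon^2}.$$
Since $L\sqrt k=O(\epsilon k)$ and $\epsilon^{-2}\le\epsilon L$, both right sides equal $(1\pm O(\epsilon))(kL+\Lambda)$. So some $j$ satisfies $G_j\le(\gamma+O(\epsilon))F_j$. Stopping after that level and applying Lemma 7 proves the theorem. □

Theorems 1 and 3, with the singleton rule for $k\le3$, determine the deterministic constant.

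**Corollary 2.** *The largest ratio that deterministic one-query algorithms can guarantee for all $k$ is exactly $\gamma$, whether or not they are required to be online.*

## 7 Conclusion

We determined what one oracle call per element achieves deterministically. The ratio $\gamma\approx0.3178$ is attainable online for every $k$, and neither memory nor recall improves it in the limit. Randomization does improve it, using no more oracle calls than ONLINEADAPTIVE and $O(k)$ memory.

We have not determined the optimal randomized ratio, and the margin in Theorem 2 is only of theoretical interest. Theorem 3 also leaves open what can be done with $n$ arbitrary value queries, which may test several new elements together.

## References

[Badanidiyuru *et al.*, 2014] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: massive data summarization on the fly. In *KDD*, 2014.

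[Balkanski *et al.*, 2024] E. Balkanski, S. DiSilvio, A. Kuhnle, and C. Peng. Submodular maximization in exactly $n$ queries. arXiv:2406.00148, 2024.

[Buchbinder *et al.*, 2019] N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. *ACM Transactions on Algorithms*, 15(3), 2019.

[Chakrabarti and Kale, 2015] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 154, 2015.

[Chan *et al.*, 2018] T.-H. H. Chan, Z. Huang, S. H.-C. Jiang, N. Kang, and Z. G. Tang. Online submodular maximization with free disposal. *ACM Transactions on Algorithms*, 14(4), 2018.

[Chekuri *et al.*, 2015] C. Chekuri, S. Gupta, and K. Quanrud. Streaming algorithms for submodular function maximization. In *ICALP*, 2015.

[Feldman *et al.*, 2018] M. Feldman, A. Karbasi, and E. Kazemi. Do less, get more: streaming submodular maximization with subsampling. In *NeurIPS*, 2018.

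[Feldman *et al.*, 2020] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.

[Jiang *et al.*, 2026] Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

[Kuhnle, 2021] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *AISTATS*, 2021.

[Li *et al.*, 2022] W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. In *NeurIPS*, 2022.

[Peng and Rubinstein, 2025] B. Peng and A. Rubinstein. A near linear query lower bound for submodular maximization. In *ICML*, 2025.

[Spaeh *et al.*, 2023] F. Spaeh, A. Ene, and H. L. Nguyen. Online and streaming algorithms for constrained $k$-submodular maximization. arXiv:2305.16013, 2023.

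[Yang and Zheng, 2024] Z. Yang and J. Zheng. Online submodular maximization via adaptive thresholds. In *IJCAI*, 2024.
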